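\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Identifying a Stochastic Block Model from Small Graphs,\\ with Application to Homomorphism Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many vertices a random graph needs before its distribution identifies the $k$-block stochastic block model that generated it. We assume no separation or genericity, and the competing explanation may be any graphon. The best known bound is $4k^2-k$, due to Grzesik, Kr\'al' and Pikhurko, who asked whether $o(k^2)$ vertices suffice.

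We prove that $O(k^{5/4}\log^{3/2}k)$ vertices suffice for every model with equal block sizes. The same bound holds for arbitrary block sizes, unless the connectivity matrix has more than $k^{1/4}$ mutually symmetric blocks of pairwise different sizes. In that remaining case $O(k^{3/2}\log^3k)$ vertices suffice, so the question has a positive answer for all models. We also prove that $\Omega(k\sqrt{\log k})$ vertices are necessary, even with equal block sizes. Our test for the number of blocks is a graph analogue of the Hankel test for mixtures of coins.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
In a stochastic block model, each of $n$ vertices independently receives a hidden block in $[k]=\{1,\dots,k\}$, block $a$ having probability $w_a$. Vertices in blocks $a$ and $b$ are then joined with probability $B_{ab}$, independently for all pairs. We ask for the least $n$ at which the distribution of this graph determines $(w,B)$ up to renaming the blocks, and also certifies that the source has $k$ blocks. Allman, Matias and Rhodes~\cite{AMR} raised the question of the minimal graph size for these models. It arises in three settings.

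(i) When the data are many small independent graphs, it decides whether the model can be learned at all.

(ii) The method of moments for networks~\cite{BCL} fits subgraph densities. The question is how large the subgraphs must be.

(iii) Homomorphism counts serve as features in graph learning~\cite{NM}. The case of equal block sizes asks which patterns make these features complete for edge-weighted graphs.

\paragraph{The method.}
Our first step adapts an idea from the analysis of Prony's method by Gordon, Mazaheri, Rabani and Schulman~\cite{GMRS}. For a mixture of $k$ coins, a Vandermonde factorization of the Hankel matrix certifies the number of coins. An annihilating polynomial then locates the biases, and interpolation gives the weights. Our proof has a similar outline. (a) A Vandermonde determinant in the edge variables certifies the number of blocks, and gives access to moments of the randomly relabeled parameters. (b) Annihilating polynomials identify $B$ from these moments. (c) Interpolation identifies $w$.

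Step (b) is the difficult one, because there are now up to $k!$ atoms and $B$ may have about $k^2/2$ distinct entries. We spread each annihilating polynomial over many variables, so that it has degree one in each.

\paragraph{Prior work on identification from small graphs.}
Lov\'asz and S\'os~\cite{LS} proved that $(10k)^k+k$ vertices suffice, and Lov\'asz~\cite[Theorem 5.33]{Lov} reduced this to $4(2k+3)^8$. For generic parameters, \cite{AMR} obtained $O(k^4)$. Grzesik, Kr\'al' and Pikhurko~\cite{GKP} proved the bound $4k^2-k$ and a linear lower bound, and left open whether $o(k^2)$ is possible. When all blocks have different expected degrees they obtained $2k+1$, improving on Spencer~\cite{Spe}. We know of no published subquadratic bound that covers all models with equal block sizes.

\paragraph{Our result.}
We define a parameter $\ell\ge1$ of the model, its \emph{spread}, and prove that
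\[
O\Big(k^{5/4}\log^{3/2}k+k\cdot\min\{\ell,\ \sqrt k\log^3k\}\Big)
\]
vertices suffice (Theorem~\ref{thm:main}). The spread is at most the largest number of distinct block sizes in one orbit of the symmetry group of $B$. It equals $1$ for \textbf{equal sizes and arbitrary $B$}, and for \textbf{arbitrary sizes and any $B$ without symmetries}. We also show that \textbf{no linear bound holds}, even for equal sizes (Theorem~\ref{thm:lower}). The bounds do not match, and we do not determine the optimal exponent. The results concern identifiability, and we make no claim about running time.

The exponent $5/4$ depends on never isolating a single relabeling of $B$. To see why, let $B$ be diagonal with distinct diagonal entries. A polynomial that is nonzero at exactly one ordering of these entries has nonzero antisymmetrization, so it contains a monomial with $k$ distinct exponents. A simple graph needs $\sqrt{2j}$ vertices to hold $j$ edges inside a block, so that monomial costs $\Omega(k^{3/2})$ vertices. We avoid this cost by splitting the blocks into interchangeable components and inspecting only a few types of component (Lemmas~\ref{lem:decompose} and~\ref{lem:follow}).

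\paragraph{Related work.}
Forcing groups of vertices into common blocks is an idea of~\cite{GKP}, whose gadget has quadratically many vertices. Lemma~\ref{lem:rank} adapts a rank-growth argument from mixtures of product distributions~\cite{CM,GS}. Section~\ref{sec:analysis} borrows two ideas from graph isomorphism, Zemlyachenko's degree reduction~\cite{ZKT} and Luks's recursion on orbits~\cite{Luks}. Here they control polynomial degree instead of running time.

The lower bound combines three known phenomena. The alternating group and the symmetric group have the same invariants of low degree, a fact used for invariant networks in~\cite{MFSL}. Graphs of exponential size can have alternating symmetry~\cite{Lie}. A phase can be invisible to low-order moments under cyclic shifts~\cite{BNR}. Non-identifiability from small subgraphs in degree-corrected models is studied in~\cite{DC}.

\section{Block Models and other Definitions}

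Throughout, $k\ge2$ and logarithms are to base $2$.

\begin{definition}[The $k$-block model]
A $k$-block model $\M=(w,B)$ consists of a positive probability vector $w\in\R^k$ and a symmetric matrix $B\in[0,1]^{k\times k}$ with distinct rows. It is \emph{balanced} if $w$ is uniform. For $\sigma\in S_k$, the \emph{copy} $\sigma\M$ is obtained by renaming each block $a$ as $\sigma(a)$.
\end{definition}

Distinct rows are no restriction, since blocks with equal rows can be merged.

\begin{definition}[$n$-snapshots]
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its $n$-snapshot is obtained by drawing independent uniform points $\xi_1,\dots,\xi_n$ and then joining each pair $i<j$ independently with probability $W(\xi_i,\xi_j)$. We say $W$ has \emph{at most $r$ blocks} if it is almost everywhere a step function on a measurable partition of $[0,1]$ into at most $r$ parts. A graphon with exactly $k$ blocks represents a $k$-block model, whose weights are the measures of the parts.
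\end{definition}

\begin{definition}[Identification]
We say $n$-snapshots \emph{identify} $\M$ if every graphon with the same $n$-snapshot distribution represents a copy of $\M$.
\end{definition}

Let $f$ be a multilinear polynomial in variables indexed by the pairs $i<j\le n$. By conditional independence, the expectation of $f$ at the edge indicators equals
\begin{equation}\label{eq:stat}
\mathbb{E}\, f\big((W(\xi_i,\xi_j))_{i<j}\big).
\end{equation}
We call~\eqref{eq:stat} an \emph{$n$-vertex statistic}. These statistics and the $n$-snapshot distribution determine each other. Monomials give the usual subgraph densities.

\begin{definition}[Spread]
For a finite set $Z\subset\R$, let $\Aut_Z(\M)$ be the group of permutations that preserve $B$ and preserve $\{a:w_a=c\}$ for each $c\in Z$. The spread of $\M$ is
\[
\ell(\M)=\min_Z\Big(|Z|+\text{the largest number of distinct weights in an orbit of }\Aut_Z(\M)\Big).
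\]
\end{definition}

Taking $Z=\emptyset$ gives the claims about $\ell$ in the introduction. Also $\ell\le1+\log|\Aut(B)|$: as long as the current group fails to preserve some weight class, adding that weight to $Z$ at least halves the group.

\section{Properties of Vandermonde Determinants}

For a tuple $T=(T_0,\dots,T_r)$ of subsets of $[r]$, and points $z=(z_0,\dots,z_r)$ and $u=(u_1,\dots,u_r)$, put
\[
V_T(z;u)=\det\Big[\prod_{s\in T_j}W(z_i,u_s)\Big]_{i,j=0}^r .
\]
If all the $u_s$ coincide and $|T_j|=j$, this is the usual Vandermonde determinant. In general it is alternating in $z$ and multilinear in the values $W(z_i,u_s)$.

\begin{lemma}\label{lem:rank}
Let $r\ge1$. A graphon has at most $r$ blocks if and only if $V_T=0$ almost everywhere for every $T$. \emph{Proof in Appendix~\ref{app:proofs}.}
\end{lemma}

\begin{corollary}\label{cor:verify}
A graphon with the same $(4k+2)$-snapshot distribution as a $k$-block model has exactly $k$ blocks.
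\end{corollary}

\begin{proof}
The integral of $V_T(z;u)V_T(z';u)V_T(z';u')V_T(z;u')$ is a $(4r+2)$-vertex statistic, because the four factors use disjoint sets of pairs. View $V_T$ as an integral operator. The integral is then the squared Hilbert--Schmidt norm of $V_TV_T^*$, so it vanishes exactly when $V_T=0$ almost everywhere. Apply Lemma~\ref{lem:rank} with $r=k$ and with $r=k-1$.
\end{proof}

\section{The Symmetrized Moments}

A polynomial $P(w,B)$ has \emph{degrees $(D_1,D_2)$} if its degree is at most $D_1$ in each variable $B_{ab}$, $a\le b$, and at most $D_2$ in each $w_a$.

\begin{lemma}\label{lem:moments}
For integers $D_1,D_2\ge1$ there is an $n=O(k(\sqrt{D_1}+D_2+\log k))$ with the following property. If two $k$-block models $\M,\M'$ have the same $n$-snapshot distribution, then every $P$ of degrees $(D_1,D_2)$ satisfies
\[
\sum_{\sigma\in S_k}P(\sigma\M)=\sum_{\sigma\in S_k}P(\sigma\M').
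\]
\end{lemma}

\begin{proof}
We may assume $P=\prod_aw_a^{e_a}\prod_{a\le b}B_{ab}^{e_{ab}}$. Let $C$ be the least even integer with $\binom C2\ge D_1$. Lemma~\ref{lem:rank} with $r=k-1$ gives a $T$ such that, in $\M$, we have $V_T(1,\dots,k;u)\ne0$ for some $u\in[k]^{k-1}$. Hence
\[
\kappa(\M):=\sum_{u\in[k]^{k-1}}w_{u_1}\cdots w_{u_{k-1}}V_T(1,\dots,k;u)^C>0 .
\]

Take \emph{main} vertices $(a,c)\in[k]\times\mathbb{Z}_C$. For $j\ge1$ put $A_j=\{a:e_a\ge j\}$, and take an \emph{extra} vertex $v_{a,j}$ for each $a\in A_j$. A \emph{layer} is a collection of $C$ disjoint $k$-tuples of these vertices. We use the following $L=1+\lceil\log k\rceil+\lceil D_2/C\rceil$ layers.
\begin{enumerate}
\item The columns $((a,c))_{a\in[k]}$, for $c\in\mathbb{Z}_C$.
\item For each bit position $i$, the tuples $((a,c+b_i(a)))_{a\in[k]}$, for $c\in\mathbb{Z}_C$. Here $b_i(a)$ is the $i$th bit of $a-1$.
\item One layer for each batch of $C$ consecutive values of $j$. Each $j$ in the batch is given its own column $c$. Its tuple is that column with $(a,c)$ replaced by $v_{a,j}$ for all $a\in A_j$. (The set $A_j$ may be empty.)
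\end{enumerate}
For each layer add two new groups of $k-1$ vertices. For each such group $u$ and each tuple $z$ of the layer, take the factor $V_T(z;u)$. Finally, for $a\le b$, multiply by the edge variables of $e_{ab}$ distinct pairs joining $\{a\}\times\mathbb{Z}_C$ to $\{b\}\times\mathbb{Z}_C$. No pair is used twice, so the product defines a statistic on at most $k(C+D_2+2L)$ vertices.

Evaluate this statistic in any $k$-block model. The factor $V_T(z;u)$ is $\pm V_T(1,\dots,k;u)$ if the tuple $z$ meets every block, and $0$ otherwise. Averaging over the two groups of a layer therefore gives $\kappa^2$ if all tuples of the layer meet every block, and $0$ otherwise.

The first layer thus forces the blocks in column $c$ to form a permutation $\pi_c$. The layer of bit $i$ forces $\pi_c$ and $\pi_{c+1}$ to map $\{a:b_i(a)=1\}$ to the same set. This holds for every $i$, so all the $\pi_c$ equal one permutation $\pi$. The remaining layers force the vertices $v_{a,j}$, $a\in A_j$, to occupy the blocks $\pi(A_j)$ in some order. The statistic therefore equals
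\[
\Big(\kappa^{2L}\prod_aw_a^C\Big)\cdot\prod_j|A_j|!\cdot\sum_{\pi\in S_k}\prod_aw_{\pi(a)}^{e_a}\prod_{a\le b}B_{\pi(a)\pi(b)}^{e_{ab}} .
\]
The first factor does not depend on $P$ and is positive for $\M$. Taking $P=1$ shows that it has the same value for $\M'$. Dividing by it proves the lemma.
\end{proof}

\section{Identifying the Source}\label{sec:main}

This section states the main results and reduces the upper bound to the lemmas of Section~\ref{sec:analysis}. Fix $k$-block models $\M,\M'$ that are not copies of each other. A \emph{separator} is a polynomial for which the two sums in Lemma~\ref{lem:moments} differ. We build one by eliminating \emph{candidates} from the set $\PP_0$ of all copies of $\M$ and $\M'$.

Let $\CC$ be the set of \emph{coordinates}. It consists of the unordered pairs $\{a,b\}\subseteq[k]$, including the loops $a=b$, and of two \emph{tags} $(a,1),(a,2)$ for each $a\in[k]$. Each candidate $(w,B)$ has a \emph{labeling} $y\in\R^\CC$, given by
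\[
y_{ab}=B_{ab},\qquad y_{(a,1)}=\prod_{b\in[k]}(t-B_{ab}),\qquad
y_{(a,2)}=\begin{cases}w_a&\text{in \emph{full mode},}\\0&\text{in \emph{matrix mode}.}\end{cases}
\]
We fix $t$ so that, among the $2k$ rows of the two models, the \emph{row code} $y_{(a,1)}$ determines the multiset of entries in the row. All but finitely many $t$ have this property.

A \emph{cut} replaces the current set $\PP$ of candidates by a nonempty subset. It comes with a polynomial in $y$ that equals, on $\PP$, the indicator of that subset. The \emph{load} of the cut on a coordinate $e$ is the degree of this polynomial in $y_e$. Under successive cuts the polynomials multiply and the loads add. If every load is at most $D$, then the product has degrees $(3D,D)$ in full mode and $(3D,0)$ in matrix mode.

\begin{algorithm}
\begin{algorithmic}[1]
\State In matrix mode, fix the positions of the weights in a set $Z$ that attains $\ell(\M)$.
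\State Split the blocks into pivots and components. \Comment{Lemma~\ref{lem:decompose}}
\State Fix all labels on components that have few copies. \Comment{Lemma~\ref{lem:isolate}}
\State Compare the numbers of components of each type. \Comment{Lemma~\ref{lem:oneorbit}}
\State In matrix mode, interpolate in the weights. \Comment{Lemma~\ref{lem:weights}}
\State Output the product of the polynomials used.
\end{algorithmic}
\caption{\textsc{BuildSeparator}$(\M,\M')$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every $k$-block model of spread $\ell$ is identified by $n$-snapshots for some
\[
n=O\Big(k^{5/4}\log^{3/2}k+k\cdot\min\{\ell,\ \sqrt k\log^3k\}\Big).
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Suppose a graphon has the same $n$-snapshot distribution as $\M$.
\begin{enumerate}
\item By Corollary~\ref{cor:verify} it represents a $k$-block model $\M'$. Assume that $\M'$ is not a copy of $\M$. We run Algorithm~\ref{alg} in each mode.

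\item If the two models have different multisets of labels or of weights, then $\prod_e(s-y_e)$ or $\prod_a(s-w_a)$ is a separator of degrees $(3,1)$ for a suitable $s$. So assume that both multisets agree.

\item In full mode, start with $\PP=\PP_0$ and the group $\Gamma=S_k$. In matrix mode, keep only the candidates whose sets $\{a:w_a=c\}$, $c\in Z$, are those of $\M$, and let $\Gamma$ be the stabilizer of these sets. By Lemma~\ref{lem:query} this costs degree $|Z|$ in each weight. In both modes $\PP$ consists of two $\Gamma$-orbits.

\item By Lemmas~\ref{lem:decompose}, \ref{lem:isolate} and~\ref{lem:oneorbit}, cuts of total load $D=O(\sqrt k\log^3k)$ leave a set of candidates whose labelings are all renamings of one another.

\item In full mode the labeling determines the candidate, so all survivors are copies of the same model. The product of the cuts is then a separator of degrees $(3D,D)$.

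\item In matrix mode, Lemma~\ref{lem:weights} gives a separator of degrees $(O(D),2\ell)$.

\item One of these two separators has degrees $(O(D),\min\{2\ell,D\})$. For $n$ as stated, this contradicts Lemma~\ref{lem:moments}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:lower}
For all large $k$ there are two balanced $k$-block models, not copies of each other, whose $n$-snapshot distributions agree for all $n\le(\frac23-o(1))\,k\sqrt{\log k}$. \emph{Proof in Appendix~\ref{app:proofs}.}
\end{theorem}

\section{Implications for Graph Learning}

Let $\Theta$ be the compact set of pairs $(w,B)$ on $k$ blocks, now allowing zero weights and equal rows. Let $p(\theta)$ be the vector of $n$-snapshot probabilities of $\theta$. Given $s$ independent snapshots with empirical distribution $\hat p$, let $\hat\theta$ minimize $\|p(\theta)-\hat p\|_2$ over $\Theta$.

\begin{corollary}
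Let $\M$ and $n$ be as in Theorem~\ref{thm:main}. There are $c,\gamma>0$, depending on $\M$, such that $\min_\sigma\|\hat\theta-\sigma\M\|_\infty\le cs^{-\gamma}$ with probability at least $0.99$.
\end{corollary}

\begin{proof}
We have $\mathbb{E}\|\hat p-p(\M)\|_2^2\le1/s$. By Markov's inequality and the triangle inequality, $\|p(\hat\theta)-p(\M)\|_2\le20/\sqrt s$ with probability at least $0.99$. By Theorem~\ref{thm:main}, $p(\theta)=p(\M)$ only at copies of $\M$. Apply Theorem~\ref{thm:loj}.
\end{proof}

For a simple graph $F$ and an edge-weighted graph $B$ on $k$ nodes, the homomorphism feature is $\hom(F,B)=\sum_{z:V(F)\to[k]}\prod_{ij\in E(F)}B_{z(i)z(j)}$. Up to scaling, this is the density of $F$ in the balanced model with matrix $B$. For unweighted graphs, patterns with at most $k$ vertices determine $B$ up to isomorphism~\cite[Chapter 5]{Lov}. Theorems~\ref{thm:main} and~\ref{thm:lower} give the weighted counterpart.

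\begin{corollary}
For symmetric matrices $B\in[0,1]^{k\times k}$ with distinct rows, the features of simple patterns with $O(k^{5/4}\log^{3/2}k)$ vertices determine $B$ up to isomorphism. Patterns with $o(k\sqrt{\log k})$ vertices do not.
\end{corollary}

\section{Analysis}\label{sec:analysis}

We now prove the lemmas used for Theorem~\ref{thm:main}. Throughout this section,
\[
\Delta=\lceil\sqrt k\rceil,\qquad d=4\Delta,\qquad h=1+\Delta\log k .
\]
We call the elements of $[k]$ \emph{points}. Subscripts on a group denote stabilizers, and sets are stabilized setwise.

\subsection{Annihilating polynomials and three operations}

\begin{lemma}\label{lem:query}
Suppose all vectors in $\QQ\subset\R^U$ have the same multiset of entries, and let $c\in\R$. On $\QQ$, the indicator of any condition on the set $\{e\in U:y_e=c\}$ agrees with a multilinear polynomial.
\end{lemma}

\begin{proof}
Let $r$ be the multiplicity of $c$, and let $E\subseteq U$ have size $r$. The product $\prod_{e\in U\setminus E}(y_e-c)$ vanishes on $\QQ$ unless $E$ is exactly the set of positions of $c$. In that case it is a nonzero constant determined by the multiset. Divide by this constant and sum over the sets $E$ that satisfy the condition.
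\end{proof}

A group $\Gamma\le S_k$ is \emph{closed} if it contains every permutation that preserves all $\Gamma$-orbits on $\CC$. The group $S_k$ is closed, and so is the stabilizer of a subset of $\CC$ in a closed group. In particular both starting groups are closed.

A \emph{state} is a pair $(\PP,\Gamma)$ with $\Gamma$ closed and $\PP$ a nonempty $\Gamma$-invariant set of candidates. We write $m$ for the number of $\Gamma$-orbits in $\PP$, and use the following terms.
\begin{itemize}
\item A set $U\subseteq\CC$ is \emph{settled} if all candidates have the same multiset of labels on $U$. The set $\CC$ is settled.
\item A $\Gamma$-orbit of coordinates is \emph{known} if one and the same label fills it in every candidate.
\item The state is \emph{quiet} if, for each $c$, the sets $y^{-1}(c)$ of all candidates lie in one $\Gamma$-orbit. In a quiet state, every $\Gamma$-invariant set of coordinates is settled.
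\end{itemize}
There are three operations on states. The last two are cuts, by Lemma~\ref{lem:query}.

\smallskip\noindent\textsc{Pivot}$(a)$. Replace $\Gamma$ by $\Gamma_a$. This has no load and multiplies $m$ by at most $k$.

\smallskip\noindent\textsc{Halve}. This applies when the state is not quiet. Choose $c$ for which the sets $y^{-1}(c)$ fall into at least two $\Gamma$-orbits. Select one that arises from the fewest orbits of candidates, and keep those candidates. The load is $1$ on $\CC$, and $m$ is at least halved.

\smallskip\noindent\textsc{Reveal}$(U,c,y)$. Here $U$ is settled and $\Gamma$-invariant, and $y$ is the labeling of a candidate. Put $E=U\cap y^{-1}(c)$. Keep the candidates that have the same set $E$, and replace $\Gamma$ by $\Gamma_E$. The load is $1$ on $U$ and $0$ elsewhere. An element of $\Gamma$ that carries one survivor to another preserves $E$, so $m$ does not increase. If the state was quiet, then every old orbit of candidates contains a survivor.

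\smallskip
We will pivot at most $\Delta$ times. Since $m=2$ initially, it follows that $m\le2^h$ at all times, and that \textsc{Halve} is applied at most $h$ times in total.

\subsection{Splitting the points into components}

The \emph{cells} of a state are the $\Gamma$-orbits on $[k]$. A cell is \emph{large} if it has more than $d$ points. Let $S$ be the set of pivots used so far.

Given a graph $X$ on $[k]\setminus S$ and a connected component $K$ of $X$, let $\CC(K)$ consist of the tags and loops at points of $K$, the edges of $X$ inside $K$, and the pairs joining $K$ to $S$. These sets are disjoint for different components.

\begin{lemma}\label{lem:decompose}
With at most $\Delta$ pivots and load $O(h)$, we can reach a quiet state that has a $\Gamma$-invariant graph $X$ on $[k]\setminus S$ with the following properties.
\begin{enumerate}
\item[(a)] Every point has at most $d$ neighbors in each cell.
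\item[(b)] Every coordinate outside $\bigcup_K\CC(K)$ lies in a known orbit.
\item[(c)] If a permutation fixes $S$ pointwise and agrees on each component with some element of $\Gamma$, then it belongs to $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeatedly apply the first available move among \textsc{Halve}, \emph{opening} and \emph{flattening}. The last two are defined next.

\emph{Opening.} This move is available if there are a point $a\notin S$, a large cell $O$ and a candidate labeling $y$ such that at least one of the following holds:
\begin{itemize}
\item $\Gamma_a$ has no orbit in $O$ of size greater than $|O|-\Delta$;
\item no label occurs more than $|O|-\Delta$ times among the $y_{ab}$, $b\in O$.
\end{itemize}
Pivot at $a$, and keep the candidates whose row code at $a$ equals that of $y$. This is a $\Gamma_a$-invariant cut of load $1$ on $\CC$. The star $\{\{a,b\}:b\in[k]\}$ is now settled and invariant. Choose any $\Delta$ points $b\in O$ and reveal their labels $y_{ab}$ on the star, according to $y$.

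Every new cell inside $O$ has at most $|O|-\Delta$ points. In the first case this is immediate. In the second case, a new cell either lies within one revealed label class or avoids the $\Delta$ chosen points.

Consider $\Phi=\sum_{\text{cells }Q}\max(0,|Q|-\Delta)$. It lies between $0$ and $k$, and refining the cells never increases it. The cell $O$ contributed $|O|-\Delta$. Its parts contribute at most $|O|-2\Delta$, whether none, one or several of them exceed $\Delta$. So there are at most $k/\Delta\le\Delta$ openings. Each point is opened at most once and each pair lies in at most two stars. The total load of the openings is therefore at most $3\Delta$.

\emph{Flattening.} Suppose the state is quiet and no opening is available. Let $O$ be a large cell and let $O'$ be any cell outside $S$. For $a\in O'$, the group $\Gamma_a$ has an orbit in $O$ of size greater than $|O|-\Delta$. The pairs joining $a$ to this orbit lie in a single $\Gamma$-orbit, which does not depend on $a$. Call it the \emph{default orbit} $U(O',O)$. Flattening is available if some default orbit $U(O',O)$ is not known.

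Fix a candidate labeling $y$. Each $a\in O'$ has a \emph{majority label}, which occurs on more than $|O|-\Delta>\frac34|O|$ of its pairs with $O$. Suppose there are $p$ distinct majority labels. By averaging, some $b\in O$ sees at least $3p/4$ distinct labels on its pairs with $O'$. But $b$ sees at most $d$ labels if $O'$ is not large. It sees at most $\Delta$ labels if $O'$ is large, since $b$ cannot be opened. Hence $p\le6\Delta$. The move reveals all $p$ labels, according to $y$, on the set of pairs joining $O'$ to $O$.

Consider any later default orbit $U(O_1',O_1)$ with $O_1'\subseteq O'$ and $O_1\subseteq O$, and let $a\in O_1'$. This orbit contains more than $3\Delta$ pairs joining $a$ to $O$. It therefore meets the revealed set of $a$'s majority label. That set is invariant, so it contains the whole orbit, and the orbit is known. Thus each ordered pair of points takes part in at most one flattening. The total load of the flattenings is at most $12\Delta$.

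\emph{The final state.} The process stops in a quiet state in which all default orbits are known. If $O$ and $O'$ are both large, then $U(O',O)=U(O,O')$, since each accounts for more than three quarters of $O'\times O$. So there is at most one default orbit between any two cells.

Join distinct points $a,b\notin S$ in $X$ when $\{a,b\}$ lies in no default orbit. Property (a) is immediate. A coordinate outside all the $\CC(K)$ either lies in a default orbit or is fixed by $\Gamma$. A fixed coordinate is known in a quiet state, so (b) holds.

Let $\pi$ be a permutation as in (c). It preserves the cells and permutes the components. Every coordinate involving at most one component is moved by $\pi$ as by some element of $\Gamma$. A pair joining two different components is sent to another such pair between the same cells, so it stays in its default orbit. Thus $\pi$ preserves all $\Gamma$-orbits on $\CC$. Since $\Gamma$ is closed, $\pi\in\Gamma$.
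\end{proof}

From now on $S$, $X$ and the components stay fixed. The group will only be replaced by stabilizers of subsets of $\bigcup_K\CC(K)$. This preserves (b). It also preserves (c), because a permutation as in (c) acts on each $\CC(K)$ like an element of the smaller group.

\subsection{Components with few copies}

Let $\Gamma$ be the group given by Lemma~\ref{lem:decompose}. Let $\CC^*$ be the union of the sets $\CC(K)$ over the components whose $\Gamma$-orbit has at most $d$ members. Put $\beta=4d\log k$.

\begin{lemma}\label{lem:split}
Let $H\le\Gamma$, and let $U\subseteq\CC^*$ be $H$-invariant with $|U|\ge2$. Then $H$ has a subgroup of index at most $2^\beta$ whose orbits in $U$ all have size at most $|U|/2$.
\end{lemma}

\begin{proof}
Let $Q\subseteq\CC^*$ be an $H$-orbit of size $u\ge2$, and put $\theta=u/(2d)$. We find a subgroup of index at most $k^2$ whose orbits in $Q$ have size at most $u-\theta$. The lemma follows by applying this at most $2d$ times to the orbit of size greater than $|U|/2$, since $(1-\frac1{2d})^{2d}<\frac12$.

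If $u<2d$, take the stabilizer of one coordinate in $Q$. Now let $u\ge2d$. The orbit $Q$ meets at most $d$ of the sets $\CC(K)$, so we can choose $K$ with $|Q\cap\CC(K)|\ge u/d$. We claim that $H_x$ works for some $x\in K$.

Suppose not. Then for each $x\in K$, the group $H_x$ has an orbit in $Q$ of size greater than $u-\theta\ge u/2$. Call the other coordinates of $Q$ \emph{stray for $x$}. There are fewer than $\theta$ of them.

Take $e\in Q\cap\CC(K)$, and let $a\in K$ be a point that $e$ involves. By (a), the $H_a$-orbit of $e$ has size at most $d\le u/2$, so $e$ is stray for $a$. Next suppose that $e$ is stray for $x$, and that $x'$ is adjacent to $x$. By (a), $H_x\cap H_{x'}$ has index at most $d$ in $H_{x'}$. The $H_{x'}$-orbit of $e$ therefore has size less than $d\theta=u/2$, so $e$ is stray for $x'$.

Since $K$ is connected, all of $Q\cap\CC(K)$ is stray for every $x\in K$. This contradicts $u/d>\theta$.
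\end{proof}

\begin{lemma}\label{lem:isolate}
With load $O(\sqrt k\log^3k)$, and without increasing $m$, we can reach a state in which all orbits in $\CC^*$ are known.
\end{lemma}

\begin{proof}
We prove the following claim by induction on $j$. Let $H\le\Gamma$, and let $U\subseteq\CC^*$ be a union of $H$-orbits of size at most $2^j$. Let $\QQ\subset\R^U$ be a nonempty union of at most $\mu$ orbits of $H$, whose members all have the same multiset of entries. Then $\QQ$ can be cut down to a single vector with load at most $(j+1)(\log\mu+j\beta)$.

First apply the argument of \textsc{Halve} to $\QQ$, with $U$ and $H$ in place of $\CC$ and $\Gamma$, for as long as possible. This has load at most $\log\mu$ and leaves every $H$-orbit $U_i\subseteq U$ settled. If $j=0$, only one vector remains.

Otherwise, treat the sets $U_i$ with $|U_i|\ge2$ one at a time. Throughout, the survivors will form at most $\mu$ orbits of a current subgroup $H'\le H$, initially $H$. By Lemma~\ref{lem:split}, some $H''\le H'$ of index at most $2^\beta$ has orbits of size at most $2^{j-1}$ in $U_i$. The restrictions of the survivors to $U_i$ form at most $2^\beta\mu$ orbits of $H''$. By induction we can cut down to one restriction $v$, with load at most $j(\log\mu+j\beta)$ on $U_i$ and none elsewhere. The new survivors form at most $\mu$ orbits of $H'_v$, which becomes the current subgroup. The sets $U_i$ are disjoint, so the claim follows.

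The set $\CC^*$ is settled because the state is quiet. Apply the claim to the restrictions of the candidate labelings to $\CC^*$, with $H=\Gamma$, $\mu=m\le2^h$ and $j=\lceil2\log k\rceil$. Keep the candidates with the resulting restriction, and replace $\Gamma$ by the stabilizer of that restriction. As with \textsc{Reveal}, $m$ does not increase.
\end{proof}

\subsection{Components with many copies}

Any orbit that is still not known lies in components that had more than $d$ copies. Each of these components has fewer than $k/d\le\Delta$ points.

A \emph{piece} is the restriction of a candidate's labeling to some $\CC(K)$. Two pieces have the same \emph{type} if one is carried to the other by an element of the group reached in Lemma~\ref{lem:isolate}. All remaining operations will be applications of \textsc{Halve}, or of \textsc{Reveal} inside $\bigcup_K\CC(K)$.

\begin{lemma}\label{lem:types}
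In every later state, two pieces of the same type are related by an element of the current group. Moreover, let $y,y'$ be the labelings of two current candidates. Any type-preserving matching of the components of $y'$ with those of $y$ is realized by some $\gamma\in\Gamma$ with $\gamma y'=y$. We may take $\gamma$ to be the identity on every component that is matched to itself and carries equal pieces.
\end{lemma}

\begin{proof}
Let an element $g$ of the original group carry a piece on $K$ to a piece on $K'$. Let $\pi$ equal $g$ on $K$, equal $g^{-1}$ on $K'$ if $K'\ne K$, and be the identity elsewhere. By (c), $\pi$ lies in the original group.

Suppose $\pi$ lies in the group just before some intervening \textsc{Reveal}$(U,c,\cdot)$. Then $\pi$ preserves $U$. Both pieces come from candidates that survived this operation. So on $\CC(K)$ and on $\CC(K')$, the revealed set consists of the coordinates of $U$ where the respective piece equals $c$. Hence $\pi$ preserves the revealed set and stays in the group. This proves the first assertion by induction.

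For the rest, choose such an element for each matched pair of components and combine them using (c). By (b), the resulting permutation also matches the labels outside $\bigcup_K\CC(K)$.
\end{proof}

For a type $\tau$ that occurs, let $\FF_\tau$ be the set of components on which some current candidate has a piece of type $\tau$. By Lemma~\ref{lem:types}, $\FF_\tau$ is a single $\Gamma$-orbit. It can only shrink over time.

\smallskip\noindent\textsc{Follow}$(\tau)$. Fix a candidate labeling $y$ with a piece of type $\tau$ on a component $K_0$. While the state is quiet and some orbit $U\subseteq\bigcup_{K\in\FF_\tau}\CC(K)$ is not known, choose $e\in U\cap\CC(K_0)$ and apply \textsc{Reveal}$(U,y_e,y)$.

\begin{lemma}\label{lem:follow}
Any $r$ calls of \textsc{Follow} terminate, with total load at most $r+1+\Delta\log\Delta$. If a call of \textsc{Follow}$(\tau)$ ends in a quiet state, then all candidates have identical pieces of type $\tau$ on $\FF_\tau$, and no pieces of that type elsewhere.
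\end{lemma}

\begin{proof}
Suppose a reveal, with revealed set $E\subseteq U$, puts load on a coordinate $e'\in\CC(K)$. If $K$ remains in $\FF_\tau$, then it is in the new orbit of $K_0$, so $E$ meets $\CC(K)$. Hence one of three things happens.
\begin{enumerate}
\item $K$ leaves $\FF_\tau$. This happens at most once per call.
\item $E\supseteq U\cap\CC(K)$. Then the orbit of $e'$ is known from now on, and \textsc{Follow} never loads $e'$ again.
\item $E\cap\CC(K)$ is a nonempty proper subset of $U\cap\CC(K)$. The latter set is an orbit of $\Gamma_K$, and the action on $\CC(K)$ is determined by the action on $K$. So the permutation group that $\Gamma_K$ induces on $K$ is replaced by a proper subgroup. This happens at most $\log(|K|!)\le\Delta\log\Delta$ times over all calls.
\end{enumerate}
This bounds the load and proves termination. If a call ends in a quiet state, then all orbits in $\bigcup_{K\in\FF_\tau}\CC(K)$ are known. The last assertion now follows from the definition of $\FF_\tau$.
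\end{proof}

\begin{lemma}\label{lem:oneorbit}
With load $O(h)$ we can reach a state in which the labelings of the candidates form a single $\Gamma$-orbit.
\end{lemma}

\begin{proof}
Suppose the labelings form several orbits. If the state is not quiet, apply \textsc{Halve}. If it is quiet, then by Lemma~\ref{lem:types} some type $\tau$ occurs a different number of times in two candidates. Call \textsc{Follow}$(\tau)$.

Every reveal in this call is made in a quiet state, so every orbit of candidates keeps a survivor. The counts of $\tau$ therefore still differ when the call ends. By Lemma~\ref{lem:follow} the final state is not quiet, and we apply \textsc{Halve}. There are at most $h$ applications of \textsc{Halve}, hence at most $h$ calls. The total load is at most $2h+1+\Delta\log\Delta$.
\end{proof}

\subsection{Recovering the block weights}

\begin{lemma}\label{lem:weights}
In matrix mode there is a separator of degrees $(O(\sqrt k\log^3k),\,2\ell(\M))$.
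\end{lemma}

\begin{proof}
Start from the state of Lemma~\ref{lem:oneorbit}. Fix the labeling $y$ of a candidate, and put $A=\Gamma_y$. The weight vectors of the candidates with labeling $y$ form $m\le2^h$ orbits of $A$.

Partition $[k]$ into \emph{regions}. One region is $S$. For each type, the components that have this type in $y$ together form another region. The group $A$ preserves every region. By (b) and (c), it is the direct product of its restrictions to the regions. So two weight vectors are $A$-equivalent exactly when their restrictions to every region are.

We select a few regions as follows; this selection makes no cuts. Begin with a list of all $m$ orbits. While at least two remain on the list, choose a region on which their restrictions are not all equivalent, and retain an equivalence class with the fewest orbits. After at most $h$ rounds, one orbit $Aw^*$ remains. Let $R$ be the union of the chosen regions. Any candidate with labeling $y$ whose weights agree with $w^*$ on $R$ has its weight vector in $Aw^*$.

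Now call \textsc{Follow}, according to $y$, for the type of each chosen region other than $S$. This adds load $O(h)$. The labelings continue to form one orbit, so the state stays quiet. All candidates with labeling $y$ survive. By Lemma~\ref{lem:follow}, every survivor has the same pieces as $y$ on the components in $R$. By Lemma~\ref{lem:types}, every survivor can therefore be carried to a candidate with labeling $y$ by a permutation that fixes $R$ pointwise. This has two consequences.
\begin{enumerate}
\item[(i)] All survivors whose weights agree with $w^*$ on $R$ are copies of the same model.
\item[(ii)] For $a\in R$, let $L_a$ be the set of values of $w_a$ among surviving copies of $\M$. Then $|L_a|\le\ell-|Z|$. Indeed, if $\sigma\M$ and $\sigma'\M$ are candidates with labeling $y$, then $\sigma^{-1}\sigma'\in\Aut_Z(\M)$. So $\sigma^{-1}(a)$ ranges within one orbit of that group.
\end{enumerate}

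If no copy of $\M$ survives, the product of the polynomials used so far is already a separator. Otherwise we multiply it by one more polynomial. If some survivor has $w_a\notin L_a$ for some $a\in R$, use $\prod_{c\in L_a}(w_a-c)^2$. If there is no such survivor, use the Lagrange polynomial
\[
\prod_{a\in R}\ \prod_{c\in L_a\setminus\{w_a^*\}}\frac{w_a-c}{w_a^*-c}.
\]
In either case the product is nonnegative on $\PP_0$, vanishes on all copies of one model, and is positive on some copy of the other. In the second case this follows from (i). So the product is a separator. By (ii), its degree in each weight is at most $|Z|+2(\ell-|Z|)\le2\ell$.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
If $W$ has at most $r$ blocks, then two of $z_0,\dots,z_r$ share a block. The determinant then has two equal rows, almost everywhere.

Suppose instead that $W$ does not have at most $r$ blocks. For $u\in[0,1]^j$, let $L(u)\subset L^\infty[0,1]$ be the span of the functions $\prod_{s\in J}W(\cdot,u_s)$, $J\subseteq[j]$. Its dimension is the rank of a Gram matrix, so it is measurable in $u$. We show by induction on $j\le r$ that $\dim L(u)\ge j+1$ on a set of positive measure. For $j=0$, the space consists of the constants.

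Let $j<r$ and $\dim L(u)\ge j+1$. By Fubini's theorem, it suffices to show that $\dim L(u,v)\ge j+2$ for a set of $v$ of positive measure. If this fails, then $\dim L(u)=j+1\le r$, and for almost every $v$ the function $W(\cdot,v)$ lies in
\[
\mathcal{A}=\{f\in L^\infty[0,1]:fL(u)\subseteq L(u)\}.
\]
This is an algebra containing the constants. It lies in $L(u)$ because $1\in L(u)$, so its dimension is at most $r$. Each of its elements satisfies a polynomial equation and hence takes finitely many values. Thus $\mathcal{A}$ is the algebra of step functions on a partition into at most $r$ parts. By symmetry, $W$ is a step function on this partition, a contradiction.

There are finitely many choices of $T$. So for some $T$, the $r+1$ functions in the definition of $V_T$ are linearly independent for a set of $u$ of positive measure. For these $u$, Theorem~\ref{thm:gram} gives $\int V_T(z;u)^2\,dz>0$.
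\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r=\lfloor\log k-\log\log k\rfloor$, and let $f$ be the largest integer with $r(2f+1)+2^{r+1}\le k$. Then $f=(1-o(1))k/(2r)$. Put $N=f(f+1)$. For $\phi\in\R^r$ we define a balanced model $\M(\phi)$ with three kinds of blocks.
\begin{itemize}
\item There are $r$ \emph{sites}, each a copy of $\mathbb{Z}_f\sqcup\mathbb{Z}_{f+1}$. In site $i$, for $a\in\mathbb{Z}_f$ and $b\in\mathbb{Z}_{f+1}$, set
\[
B_{ab}=\frac14+\frac18\cos\Big(\frac{2\pi a}f+\frac{2\pi b}{f+1}+\phi_i\Big).
\]
\item There are $2^{r+1}$ \emph{sign blocks}, indexed by the elements $\pm e_J$, $J\subseteq[r]$, of the exterior algebra of $\R^r$. The entry between $\pm e_J$ and each block of site $i$ is $\frac12$ if $i\in J$. The entry between sign blocks $x$ and $x\wedge e_i$ is $\frac12$ whenever $x\wedge e_i\ne0$.
\item The remaining blocks are padding.
\end{itemize}
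All other off-diagonal entries are $0$. On the diagonal we use five distinct values in $(\frac12,1]$. They mark, respectively, the site blocks, $+e_\emptyset$, $+e_{[r]}$, the other sign blocks, and the padding. The rows are distinct because every diagonal entry exceeds every off-diagonal entry.

Choose distinct $\phi_1,\dots,\phi_r\in(0,\pi/N)$, and obtain $\phi'$ by exchanging $\phi_1$ and $\phi_2$.

\emph{The models are not copies.} An isomorphism from $\M(\phi)$ to $\M(\phi')$ maps sites to sites, since the sites are the nontrivial connected components formed by the entries in $[\frac18,\frac38]$. The largest such entry in site $i$ of $\M(\phi)$ is $\frac14+\frac18\cos\phi_i$. So the isomorphism induces the transposition $\rho=(1\,2)$ on the sites, and it sends $\pm e_J$ into $\{\pm e_{\rho(J)}\}$. It fixes $+e_\emptyset$. By induction on $j$, it sends $e_1\wedge\dots\wedge e_j$ to $e_{\rho(1)}\wedge\dots\wedge e_{\rho(j)}$. Hence it sends $+e_{[r]}$ to $-e_{[r]}$. This is impossible, because their diagonal entries differ.

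\emph{Small snapshots agree.} The density in $\M(\phi)$ of a simple graph $F$ on $n$ vertices is a trigonometric polynomial $\sum_{\nu\in\mathbb{Z}^r}c_\nu e^{\mathrm{i}\nu\cdot\phi}$. An assignment that puts $n_i$ vertices in site $i$ puts at most $n_i^2/4$ edges between the two halves of that site. Therefore
\begin{equation}\label{eq:freq}
c_\nu\ne0\quad\Longrightarrow\quad\sum_i2\sqrt{|\nu_i|}\le n .
\end{equation}

Three changes of $\phi$ produce copies of the same model.
\begin{itemize}
\item Adding $2\pi/N$ to $\phi_i$ amounts to the shift $(a,b)\mapsto(a+1,b-1)$ in site $i$. So $c_\nu=0$ unless $N$ divides every $\nu_i$.
\item Negating $\phi_i$ amounts to negating $a$ and $b$. So $c_\nu$ depends only on $(|\nu_1|,\dots,|\nu_r|)$.
\item An even permutation of the sites extends to the exterior algebra and fixes $e_\emptyset$ and $e_{[r]}$. So $c_\nu$ is invariant under even permutations of $\nu$.
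\end{itemize}

If two of the $|\nu_i|$ are equal, it follows that $c_\nu$ is invariant under all permutations of $\nu$. If the $|\nu_i|$ are distinct and $c_\nu\ne0$, then~\eqref{eq:freq} gives
\[
n\ \ge\ 2\sqrt N\sum_{j=0}^{r-1}\sqrt j\ \ge\ \tfrac43f(r-1)^{3/2}\ =\ \big(\tfrac23-o(1)\big)k\sqrt{\log k}.
\]
For smaller $n$, every density is thus a symmetric function of $\phi$. So $\M(\phi)$ and $\M(\phi')$ have the same $n$-snapshot distribution.
\end{proof}

\section{Useful Theorems}

\begin{theorem}[Andr\'eief's identity]\label{thm:gram}
For real functions $f_0,\dots,f_r\in L^2[0,1]$,
\[
\int_{[0,1]^{r+1}}\big(\det[f_j(z_i)]\big)^2\,dz=(r+1)!\,\det[\langle f_i,f_j\rangle].
\]
\end{theorem}

\begin{theorem}[\L{}ojasiewicz's inequality; Corollary 2.6.7 of~\cite{BCR}]\label{thm:loj}
Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $g$ vanishes wherever $f$ does. Then $|g|\le c|f|^\gamma$ for some $c,\gamma>0$.
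\end{theorem}

\end{document}
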